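# A Short Proof of the Consistency of Stepwise Goodness-of-Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise Goodness-of-Fit (StGoF) estimates the number of communities $K$ in a degree-corrected block model. Jin, Ke, Luo and Wang proved that its statistic tends to infinity at every step $m<K$ and is asymptotically $N(0,1)$ at step $K$. Their proof uses a non-splitting property of the clustering method SCORE, together with an expansion of the statistic into more than two thousand sums.

We give a short proof under the same conditions. The main tool is a spectral-norm inequality for quadrilateral counts. For $m<K$, it shows that the statistic diverges for all partitions at once, so the clustering step needs no analysis. For $m=K$, it combines with the Efron–Stein inequality to reduce the effect of refitting to one covariance calculation.

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network without self-edges, whose $n$ nodes form $K$ communities $\mathcal N_1,\dots,\mathcal N_K$. In the degree-corrected block model (DCBM), the entries above the diagonal are independent Bernoulli variables with means
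$$\Omega_{ij}=\theta_i\theta_jP_{k\ell},\qquad i\in\mathcal N_k,\ j\in\mathcal N_\ell. \tag{1.1}$$
Here $\theta_i>0$, and $P$ is symmetric, nonnegative and non-singular, with unit diagonal. We use (1.1) for $i=j$ as well, so $\Omega$ has rank $K$. Its nonzero eigenvalues are $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_K|$. Put $W=A-\mathbb EA$. The number $K$ is fixed, and the other parameters may vary with $n$.

To estimate $K$, Jin, Ke, Luo and Wang [13] compute a goodness-of-fit statistic $\psi_n^{(m)}$ for $m=1,2,\dots$ and stop when it is small. Their main result (Theorems 3.1 and 3.3 there) is
$$\psi_n^{(K)}\to N(0,1)\ \text{ in law},\qquad \min_{m<K}\psi_n^{(m)}\to\infty\ \text{ in probability}. \tag{1.2}$$
It allows sparse networks, severe degree heterogeneity and weak signals. Our goal is a simple proof of (1.2) in the same generality.

### 1.1 Literature review and our contributions

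The proof in [13] has three main components.

- For $m<K$, SCORE [9] is shown to have the Non-Splitting Property (NSP): with high probability it divides no true community. This leaves boundedly many partitions to study.
- For each such partition, the refitting error is expanded into families of $65$, $175$ and $2145$ sums. These are bounded with the help of the moment calculations in [11].
- A central limit theorem is imported from [10], and a row-wise eigenvector bound from [12].

We know of no other proof of (1.2). The closest later work is by Jin, Ke, Tang and Wang [14], who treat a triangle statistic in broader models, again term by term. They observe (Section 2.2) that a rank-times-norm bound is too loose when applied to the whole estimation error. Other sequential tests use extreme eigenvalues under more restrictive sparsity and heterogeneity conditions [15, 18]. Among these, Lei's power bound [15] holds for any clustering, and is a precedent for Theorem 3.2 below.

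Our proof differs in three ways.

- **Under-fitting.** A deterministic argument covers every partition, so the NSP is not needed.
- **Refitting.** We apply a rank-times-norm bound to the second-order error and to the increments of the statistic, where it is accurate enough. This replaces all three families of sums.
- **Imported results.** We prove the central limit theorem and exact recovery directly, and use no result of [9]–[14].

Several ingredients are borrowed. The use of Weyl's inequality for the signal and the linear approximation of the fitted matrix come from [11, 13]. Random colouring is a standard decoupling device ([17, Section 6.1]; see also [2]). Bounding a variance through spectral norms of derivatives is common in random matrix theory (e.g., [6]). The method of moments for signed cycles appears in [4], and our leave-one-out argument follows [1, 12].

### 1.2 Content

Section 2 describes StGoF, Section 3 states the theorems, Section 4 presents the key lemmas, and Section 5 is a discussion. Appendices A and B prove (1.2). Appendix C adds short proofs of the NSP and the minimax lower bound of [13].

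We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest Euclidean row norm. The all-ones vector is $\mathbf 1$.

## 2 The StGoF algorithm

For symmetric $n\times n$ matrices, define
$$Q(M_1,M_2,M_3,M_4)=\sum_{i,j,u,v\ \rm distinct}M_1(i,j)M_2(j,u)M_3(u,v)M_4(v,i),$$
and let $Q(M)=Q(M,M,M,M)$. This form is multilinear, is invariant under cyclic shifts, and ignores diagonal entries. Let $d=A\mathbf 1$ and $D=\operatorname{diag}(d)$. Step $m$ of StGoF has three parts.

**(a) Clustering.** For $m=1$, use a single group. Otherwise take the eigenvectors $\hat\xi_1,\dots,\hat\xi_m$ of $A$ whose eigenvalues are largest in modulus, with the Perron vector first. SCORE returns an optimal $k$-means partition of the points $(\hat\xi_2(i),\dots,\hat\xi_m(i))/\hat\xi_1(i)$ into $m$ groups.

**(b) Refitting.** Let $\mathbf 1_k$ be the indicator of group $k$, and put $a_{k\ell}=\mathbf 1_k'A\mathbf 1_\ell$ and $\nu_k=\mathbf 1_k'd$. For $i$ in group $k$ and $j$ in group $\ell$, set
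$$\hat\theta_i=\frac{d_i\sqrt{a_{kk}}}{\nu_k},\qquad \widehat P_{k\ell}=\frac{a_{k\ell}}{\sqrt{a_{kk}a_{\ell\ell}}},\qquad \widehat\Omega_{ij}=\hat\theta_i\hat\theta_j\widehat P_{k\ell}.$$
Let $\hat g_k=\mathbf 1_k'\hat\theta/\|\hat\theta\|_1$ and $\widehat V=\operatorname{diag}(\widehat P\hat g)$. Let $\widehat H$ be diagonal, with $\widehat H_{kk}^2=\sum_i\mathbf 1_k(i)\hat\theta_i^2/\|\hat\theta\|^2$. With $\circ$ denoting the entrywise product, define
$$Q_n=Q(A-\widehat\Omega),\qquad C_n=Q(A),\qquad B_n=2\|\hat\theta\|^4\,\hat g'\widehat V^{-1}(\widehat P\widehat H^2\widehat P\circ\widehat P\widehat H^2\widehat P)\widehat V^{-1}\hat g.$$
The statistic of the partition is $\psi_n=(Q_n-B_n)/\sqrt{8C_n}$. Its value at the partition from (a) is $\psi_n^{(m)}$.

**(c) Stopping.** The estimate $\widehat K_\alpha^*$ is the first $m$ with $\psi_n^{(m)}<z_\alpha$, the upper $\alpha$-quantile of $N(0,1)$.

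The fitted matrix and the bias correction have simpler forms.

**Lemma 2.1.** *For $i$ in group $k$ and $j$ in group $\ell$,*
$$\widehat\Omega_{ij}=\frac{d_id_ja_{k\ell}}{\nu_k\nu_\ell},\qquad \widehat\Omega\mathbf 1=d,\qquad B_n=2\operatorname{tr}\big[(\widehat\Omega D^{-1}\widehat\Omega)^2\big].$$

If a group contains no edge, $\widehat P$ is undefined, and we take these formulas as the definition. Appendix C shows that for SCORE this case has probability $o(1)$.

## 3 The consistency and optimality of StGoF

Let $\theta^{(k)}$ be the restriction of $\theta$ to $\mathcal N_k$, and let $H=\operatorname{diag}(\|\theta^{(k)}\|/\|\theta\|)$. Let $\mu_1,\dots,\mu_K$ be the eigenvalues of $HPH$ in decreasing modulus, and let $\eta_1$ be its unit Perron vector. The conditions of [13] are
$$\|P\|\le C,\qquad\|\theta\|\to\infty,\qquad\theta_{\max}\sqrt{\log n}\to0, \tag{3.1}$$
$$\min_k\Big\{\frac{|\mathcal N_k|}{n},\ \frac{\|\theta^{(k)}\|_1}{\|\theta\|_1},\ \frac{\|\theta^{(k)}\|^2}{\|\theta\|^2}\Big\}\ge c, \tag{3.2}$$
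$$\frac{\theta_{\min}}{\theta_{\max}}\cdot\frac{\|\theta\|}{\sqrt{\theta_{\max}\|\theta\|_1}}\cdot\frac{|\lambda_K|}{\sqrt{\lambda_1}}\ge C_0\sqrt{\log n}, \tag{3.3}$$
$$\min_{k\ge2}|\mu_1-\mu_k|\ge c\mu_1,\qquad \max_k\eta_1(k)\le C\min_k\eta_1(k). \tag{3.4}$$
Here $C_0$ is a sufficiently large constant. Generic constants $c,C>0$ never depend on $C_0$, and $n$ is always taken large.

### 3.1 The null case of $m=K$

**Theorem 3.1.** *Assume (3.1)–(3.4) and fix $\alpha\in(0,1)$. At step $K$, SCORE returns the true partition with probability $1-O(n^{-3})$. Moreover, $\psi_n^{(K)}\to N(0,1)$ in law, and $\mathbb P(\widehat K_\alpha^*\le K)\ge1-\alpha+o(1)$.*

### 3.2 The under-fitting case of $m<K$

**Theorem 3.2.** *Assume (3.1)–(3.4) and fix $\alpha\in(0,1)$. Uniformly over $m<K$ and all partitions into $m$ groups,*
$$\psi_n\ge(1-o_P(1))\,\frac{\sum_{k>m}\lambda_k^4}{\sqrt{8\operatorname{tr}(\Omega^4)}}. \tag{3.5}$$
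*Consequently, $\min_{m<K}\psi_n^{(m)}\to\infty$ in probability, and $\mathbb P(\widehat K_\alpha^*\ne K)\le\alpha+o(1)$.*

These two theorems contain Theorems 3.1 and 3.3 of [13]. Letting $\alpha\to0$ slowly gives $\mathbb P(\widehat K_\alpha^*=K)\to1$.

### 3.3 Two complements

The following results are Theorems 3.2 and 3.5 of [13], where the second is stated with $1/6$ in place of $1/2$.

**Proposition 3.3 (NSP).** *Assume (3.1)–(3.4). With probability $1-O(n^{-3})$, SCORE splits no community at any step $m\le K$.*

**Proposition 3.4 (Lower bound).** *Fix $m_0\ge2$ and let $0<a_n\to0$. Consider the DCBMs with $K\le m_0$ and $|\lambda_K|/\sqrt{\lambda_1}\ge a_n$ that satisfy (3.1)–(3.2), where $C\ge 2$ and $c<1/2$. Over this class, every estimator of $K$ has worst-case error probability at least $1/2-o(1)$.*

## 4 A norm inequality for quadrilateral counts

The main tool is deterministic.

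**Lemma 4.1.** *Let all matrices be symmetric.*

*(a) $|Q(M_1,M_2,M_3,M_4)|\le256\,\min_s\operatorname{rank}(M_s)\prod_{s=1}^4\|M_s\|$.*

*(b) If $\operatorname{rank}(E)\le2K$ and $\|X\|+\|E\|_{2,\infty}\le r\|E\|$ for some $r\le1$, then*
$$|Q(X+E)-Q(X)-\operatorname{tr}(E^4)|\le Cr\operatorname{tr}(E^4).$$

In the under-fitting case we apply (b) with $X=W$ and $E=\Omega-\widehat\Omega$. The dependence between these two matrices plays no role.

The remaining lemmas assume (3.1)–(3.4). Write $\rho=\|\theta\|^2$.

**Lemma 4.2.** *We have $\operatorname{tr}(\Omega^4)\asymp\rho^4$, $\ Q(W)/\sqrt{8\operatorname{tr}(\Omega^4)}\to N(0,1)$ in law, and $C_n/\operatorname{tr}(\Omega^4)\to1$ in probability.*

Errors of size $o_P(\rho^2)$ are therefore negligible. In the null case, only the part of $\widehat\Omega-\Omega$ that is linear in the degrees will matter. Let $\bar d_i=\mathbb Ed_i$, and for symmetric $X$ define
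$$L(X)_{ij}=\Omega_{ij}\Big(\frac{(X\mathbf 1)_i}{\bar d_i}+\frac{(X\mathbf 1)_j}{\bar d_j}\Big).$$
Put
$$M=W-L(W),\qquad b_n=2\sum_{i,j,u,v}\frac{\Omega_{ij}\Omega_{ju}\Omega_{uv}\Omega_{vi}}{\bar d_i\bar d_u}.$$

**Lemma 4.3.** $Q(M)=Q(W)+b_n+o_P(\rho^2)$.

**Lemma 4.4.** *At the true partition, $Q_n=Q(M)+o_P(\rho^2)$ and $B_n=b_n+o_P(\rho^2)$.*

The bias $b_n$ has a simple origin. Adjacent residuals $M_{ij}$ and $M_{ju}$ have covariance about $-\Omega_{ij}\Omega_{ju}/\bar d_j$, and a quadrilateral splits into two adjacent pairs of edges in two ways.

## 5 Discussions

The proof of (3.5) uses only the low rank of $\widehat\Omega$, its row sums, and crude bounds on its entries. The null case uses SCORE only through exact recovery. Hence (1.2) holds for any clustering method that recovers the communities with probability $1-o(1)$ when given the true $K$. This removes the obstacle to using other clustering methods noted in [13, Section 2]. Like the theorems of [13], ours do not cover diverging $K$ or signals too weak for exact recovery.

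## A Proofs for the goodness-of-fit statistic

### A.1 Preliminaries

Besides Weyl's inequalities, we use four standard results.

- **Bernstein** [5, Chapter 2]. A sum $Z$ of independent centred variables bounded by $b$, with total variance $\sigma^2$, satisfies $\mathbb P(|Z|>t)\le2\exp\{-t^2/(2\sigma^2+2bt/3)\}$.
- **Efron–Stein** [5, Theorem 3.1]. A function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_f\mathbb E\operatorname{Var}_fF$, where $\operatorname{Var}_f$ is the variance in the $f$-th variable given the others.
- **Spectral norm** [3, Corollary 3.12 and Remark 3.13]. Let $X$ be symmetric, with independent centred upper-triangular entries bounded by $1$. If $\sigma^2=\max_i\sum_j\mathbb EX_{ij}^2$, then $\mathbb P(\|X\|>4\sigma+t)\le ne^{-ct^2}$.
- **Davis–Kahan** [7]. Let $\mathcal P_1,\mathcal P_2$ be spectral projectors of equal rank of symmetric $M_1,M_2$. Consider the spectrum of $M_1$ on the range of $\mathcal P_1$ and that of $M_2$ on the kernel of $\mathcal P_2$. If one lies in an interval and the other is at distance at least $g$ from that interval, then $\|\mathcal P_1-\mathcal P_2\|\le\|(M_1-M_2)\mathcal P_1\|/g$.

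Write
$$S=\|\theta\|_1,\qquad\Delta=\theta_{\max}S,\qquad\kappa=\theta_{\max}/\theta_{\min},\qquad\lambda=|\lambda_K|.$$
Since $\operatorname{tr}\Omega=\rho$ and $\Omega_{ij}\le C\theta_i\theta_j$, we have $\lambda_1\asymp\rho$ and $\|\Omega\|_{2,\infty}\le C\sqrt\rho$. Condition (3.3) and the definitions give
$$cC_0\,\kappa\sqrt{\Delta\log n}\le\lambda\le C\rho,\qquad \theta_{\min}S=\Delta/\kappa\le\rho\le\Delta=o(S). \tag{A.1}$$
In particular, $\Delta\ge cC_0^2\kappa^2\log n$ and $\Delta^{3/2}\le\rho\kappa\sqrt\Delta$. Therefore
$$\theta_{\min}S\ge cC_0^2\log n,\qquad\kappa\sqrt\Delta=o(\lambda),\qquad\Delta^{3/2}=o(\rho^2). \tag{A.2}$$

By (3.2), $\bar d_i\asymp\theta_iS$. Let $\epsilon_i=d_i/\bar d_i-1=(W\mathbf 1)_i/\bar d_i$, so that $\mathbb E\epsilon_i^2\le1/\bar d_i$. By (A.2), Bernstein's inequality and the spectral norm bound, the event
$$\mathcal E=\big\{\|W\|\le C\sqrt\Delta,\ \ \max_i|\epsilon_i|\le1/2\big\}$$
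has probability $1-O(n^{-6})$.

### A.2 Proof of Theorem 3.1

Exact recovery is proved in Appendix B. At the true partition, Lemmas 4.3 and 4.4 give $Q_n-B_n=Q(W)+o_P(\rho^2)$. Lemma 4.2 and Slutsky's theorem yield the normal limit. Finally, $\psi_n^{(K)}<z_\alpha$ implies $\widehat K_\alpha^*\le K$. ∎

### A.3 Proof of Theorem 3.2

Work on $\mathcal E$, where $d_{\max}\le C\Delta$ and $d_{\max}/d_{\min}\le C\kappa$. Take any partition into $m<K$ groups, of sizes $n_1,\dots,n_m$, and put $E=\Omega-\widehat\Omega$.

Since $\operatorname{rank}(\widehat\Omega)\le m$, Weyl's inequality shows that the $k$-th singular value of $E$ is at least $|\lambda_{k+m}|$ for $k\le K-m$. Thus
$$\operatorname{rank}(E)\le2K,\qquad\|E\|\ge\lambda,\qquad\operatorname{tr}(E^4)\ge\sum_{k>m}\lambda_k^4.$$

Next, $a_{k\ell}\le n_kn_\ell$ and $\nu_k\ge n_kd_{\min}$, so Lemma 2.1 gives $0\le\widehat\Omega_{ij}\le C\kappa^2$. Hence $\sum_j\widehat\Omega_{ij}^2\le C\kappa^2d_i$, and
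$$\|W\|+\|E\|_{2,\infty}\le C\kappa\sqrt\Delta=o(\lambda).$$
Off the diagonal, $A-\widehat\Omega=W+E$. Lemma 4.1(b) now gives, uniformly in the partition,
$$Q_n=Q(W)+(1+o(1))\operatorname{tr}(E^4).$$

The matrix $\widehat\Omega D^{-1}\widehat\Omega$ is symmetric and nonnegative, with row sums $d_i$. Its norm is therefore at most $d_{\max}$, and its rank is at most $m$. So $B_n\le2md_{\max}^2=o(\lambda^4)$.

Neither $Q(W)$ nor $C_n$ depends on the partition. By Lemma 4.2, $Q(W)=O_P(\rho^2)=o_P(\lambda^4)$ and $C_n=(1+o_P(1))\operatorname{tr}(\Omega^4)$. This proves (3.5).

The fraction in (3.5) is at least $c\lambda^4/\rho^2\to\infty$. So StGoF stops before step $K$ with probability $o(1)$, and Theorem 3.1 gives the last claim. ∎

### A.4 Proof of Lemma 2.1

The first formula follows by cancelling $\sqrt{a_{kk}a_{\ell\ell}}$. Summing it over $j$ gives the second. For $i$ in group $k$ and $u$ in group $\ell$, we then have
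$$(\widehat\Omega^2)_{iu}=\hat\theta_i\hat\theta_u\|\hat\theta\|^2(\widehat P\widehat H^2\widehat P)_{k\ell},\qquad d_i=(\widehat\Omega\mathbf 1)_i=\hat\theta_i\|\hat\theta\|_1\widehat V_{kk}.$$
Substitution shows that $2\sum_{i,u}(\widehat\Omega^2)_{iu}^2/(d_id_u)=B_n$, which is the third formula. ∎

### A.5 Proof of Lemma 4.1

(a) Colour the nodes independently and uniformly with $1,2,3,4$. Let $I_s$ be the diagonal projector onto the nodes of colour $s$. A quadruple $(i,j,u,v)$ receives the colours $(1,2,3,4)$ with probability $4^{-4}$ if its entries are distinct, and with probability $0$ otherwise. Hence
$$Q(M_1,M_2,M_3,M_4)=256\,\mathbb E\operatorname{tr}(I_1M_1I_2M_2I_3M_3I_4M_4).$$
Now use $|\operatorname{tr}Y|\le\operatorname{rank}(Y)\|Y\|$.

(b) By (a), each term in the expansion of $Q(X+E)$ that contains both $X$ and $E$ is at most $Cr\|E\|^4$ in modulus.

The difference $\operatorname{tr}(E^4)-Q(E)$ is a sum over quadruples with a repeated index. Let $|E|$ be the entrywise absolute value. The absolute values of the terms with $i=j$ sum to at most $\|E\|_{2,\infty}\operatorname{tr}(|E|^3)$. Those with $i=u$ sum to $\sum_i(\sum_jE_{ij}^2)^2$. Both are at most $\|E\|_{2,\infty}\|E\|_F^3\le Cr\|E\|^4$, and the other coincidences are symmetric to these. Finally, $\|E\|^4\le\operatorname{tr}(E^4)$. ∎

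### A.6 Proof of Lemma 4.2

The first claim follows from $\lambda_1\asymp\rho$. Write $Q(W)=8\sum_\gamma W_\gamma$, where $\gamma$ runs over the unlabelled quadrilaterals and $W_\gamma$ is the product over the edges of $\gamma$. The $W_\gamma$ are centred and uncorrelated. Since $\theta_{\max}\to0$, Lemma 4.1(b) with $X=0$ gives
$$\sigma_n^2:=\operatorname{Var}Q(W)=(8+o(1))Q(\Omega)=(8+o(1))\operatorname{tr}(\Omega^4).$$

Fix $p$ and expand $\mathbb EQ(W)^p$. A term $\mathbb E[W_{\gamma_1}\cdots W_{\gamma_p}]$ vanishes unless every edge of the union graph is used at least twice. In that case the union has at most $2p$ edges. Its degrees are all at least $2$, so it has at most $2p$ vertices. The term is bounded by the product of $\Omega_{ij}$ over the edges of the union, and hence by $C\prod\theta_i^2$ over its vertices. The terms with $q$ vertices therefore contribute $O(\rho^q)$.

If $q=2p$, every degree is $2$ and every edge is used exactly twice. The tuple then consists of $p/2$ vertex-disjoint quadrilaterals, each occurring twice. Dropping the disjointness requirement from the resulting sum of products of variances costs $O(\rho^{2p-1})$, by the same bound. So $\mathbb E(Q(W)/\sigma_n)^p$ tends to $(p-1)!!$ for even $p$ and to $0$ for odd $p$. This proves the normal limit.

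On $\mathcal E$, Lemma 4.1(b) gives $C_n=Q(W+\Omega)=Q(W)+(1+o(1))\operatorname{tr}(\Omega^4)$. As $Q(W)=O_P(\rho^2)$, the last claim follows. ∎

### A.7 Proof of Lemma 4.3

Put $F(X)=Q(X-L(X))-Q(X)$. We show that $\mathbb EF(W)=b_n+o(\rho^2)$ and $\operatorname{Var}F(W)\le C\Delta^3$. This suffices, since $\Delta^3=o(\rho^4)$ by (A.2). Below, $f$ ranges over unordered pairs of distinct nodes.

**The mean.** We have $M_{ij}=W_{ij}-\Omega_{ij}(\epsilon_i+\epsilon_j)$. Uniformly over $i\neq j$,
$$\operatorname{Var}\epsilon_j=\frac{1+o(1)}{\bar d_j},\qquad\operatorname{Cov}(W_{ij},\epsilon_j)=(1+o(1))\frac{\Omega_{ij}}{\bar d_j},\qquad\operatorname{Cov}(\epsilon_i,\epsilon_j)=O(S^{-2}).$$
Also $S^{-2}=o(1/\bar d_j)$. Hence, for distinct $i,j,u,v$,
$$\operatorname{Cov}(M_{ij},M_{ju})=-(1+o(1))\frac{\Omega_{ij}\Omega_{ju}}{\bar d_j},\qquad\operatorname{Cov}(M_{ij},M_{uv})=O\Big(\frac{\Omega_{ij}\Omega_{uv}}{S^2}\Big).$$

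The entries of $M$ are linear forms in the independent variables $W_f$. So $\mathbb E[M_{ij}M_{ju}M_{uv}M_{vi}]$ is the sum over the three pairings of products of covariances, plus one cumulant term for each $f$. That term is the fourth cumulant of $W_f$, which is at most $\Omega_f$ in modulus, times the four coefficients of $W_f$.

Only $f=\{i,u\}$ and $f=\{j,v\}$ meet all four edges. With $\omega=\Omega_{ij}\Omega_{ju}\Omega_{uv}\Omega_{vi}$, the first contributes at most $\omega\Omega_{iu}/(\bar d_i\bar d_u)^2=o(\omega/(\bar d_i\bar d_u))$ in modulus. The second is symmetric. Thus
$$\mathbb E[M_{ij}M_{ju}M_{uv}M_{vi}]=(1+o(1))\,\omega\Big(\frac1{\bar d_i\bar d_u}+\frac1{\bar d_j\bar d_v}\Big).$$

For all quadruples, distinct or not,
$$\frac{\omega}{\bar d_i\bar d_u}\le C\rho^2p_{ijuv},\qquad p_{ijuv}:=\frac{\theta_i}{S}\cdot\frac{\theta_j^2}{\rho}\cdot\frac{\theta_u}{S}\cdot\frac{\theta_v^2}{\rho}. \tag{A.3}$$
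The weights $p_{ijuv}$ form a product probability whose marginal atoms are uniformly $o(1)$. So $b_n=O(\rho^2)$, and quadruples with a repeated index contribute $o(\rho^2)$ to it. Summing gives $\mathbb EF(W)=\mathbb EQ(M)=b_n+o(\rho^2)$.

**The variance.** The matrix $L(X)$ is the sum of $\operatorname{diag}((X\mathbf 1)_i/\bar d_i)\,\Omega$ and its transpose. Row $i$ of $\Omega$ has norm at most $C\theta_i\sqrt\rho$, so
$$\operatorname{rank}L(X)\le2K,\qquad\|L(X)\|\le C\sqrt\rho\,\|X\mathbf 1\|/S. \tag{A.4}$$

Let $R=1+\|W\|+\|L(W)\|$. Integrating Bernstein's bound gives $\mathbb E(W\mathbf 1)_i^6\le C\bar d_i^3$, so $\mathbb E\|W\mathbf 1\|^6\le CS^6$ by Minkowski's inequality. Also $\|W\|\le C\sqrt\Delta$ on $\mathcal E$, and $\|W\|\le n$ always. Hence
$$\mathbb ER^6\le C\Delta^3. \tag{A.5}$$

Let $J_f$ be the adjacency matrix of the single edge $f$. Since $A_f$ is Bernoulli, Efron–Stein gives
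$$\operatorname{Var}F(W)\le\sum_f\Omega_f\,\mathbb E\big[1\{A_f=0\}\,(F(W+J_f)-F(W))^2\big]. \tag{A.6}$$
By multilinearity, $F(W+J_f)-F(W)=\Phi(J_f)+r_f$, where $\Phi$ is the linear functional
$$\Phi(X)=4\big[Q(X,M,M,M)-Q(X,W,W,W)\big]-4Q(L(X),M,M,M).$$

A quadrilateral uses no edge twice, so terms with $J_f$ in two slots vanish. Every term of $r_f$ therefore has a factor $L(J_f)$ and at most two factors $M$. Since $\|J_f\|=1$ and $\|L(J_f)\|\le C\sqrt\rho/S\le C$, Lemma 4.1(a) gives $|r_f|\le CR^2\sqrt\rho/S$. As $\sum_f\Omega_f\le CS^2$,
$$\sum_f\Omega_fr_f^2\le C\rho R^4.$$

For the linear part, $\sum_f\Omega_f\Phi(J_f)^2$ is the supremum of $\Phi(X)^2$ over all $X=\sum_fh_f\sqrt{\Omega_f}\,J_f$ with $\sum_fh_f^2=1$. Such an $X$ has $\|X\|\le\|X\|_F\le\sqrt2$, and by Cauchy–Schwarz,
$$\|X\mathbf 1\|^2\le\sum_i\bar d_i\sum_{j\ne i}h_{ij}^2\le C\Delta.$$
Thus $\|L(X)\|\le C\sqrt{\rho\Delta}/S\le C$. After we substitute $M=W-L(W)$ in the bracket, every remaining term of $\Phi(X)$ has a factor of rank at most $2K$. Lemma 4.1(a) gives $|\Phi(X)|\le CR^3$.

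By (A.5) and (A.6), $\operatorname{Var}F(W)\le C\,\mathbb E(R^6+\rho R^4)\le C\Delta^3$. ∎

### A.8 Proof of Lemma 4.4

Put $S_k=\|\theta^{(k)}\|_1$ and $q_k=\sum_\ell P_{k\ell}S_\ell$. Both are of order $S$. At the true partition, $a_{k\ell}$ has mean $S_kS_\ell P_{k\ell}+O(\rho)$ and variance $O(S^2)$. Hence
$$a_{k\ell}=S_kS_\ell P_{k\ell}+O_P(S),\qquad\nu_k=S_kq_k+O_P(S).$$
For $i\in\mathcal N_k$ we have $d_i=(1+\epsilon_i)\theta_i(q_k-\theta_i)$. Lemma 2.1 then gives
$$\widehat\Omega_{ij}=(1+\epsilon_i)(1+\epsilon_j)(\Omega_{ij}+N_{ij}),\qquad|N_{ij}|\le\delta\,\theta_i\theta_j, \tag{A.7}$$
for a single random variable $\delta=O_P(1/S)$. We may work on $\mathcal E\cap\{\delta\le1\}$.

The matrix $Z=\widehat\Omega-\Omega-L(W)$ has rank at most $4K$. Its entries are $\epsilon_i\epsilon_j\Omega_{ij}+(1+\epsilon_i)(1+\epsilon_j)N_{ij}$. Since $\mathbb E\epsilon_i^2\le C/(\theta_iS)$,
$$\|Z\|_F\le C\sum_i\theta_i^2\epsilon_i^2+C\delta\rho=O_P(1).$$
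Off the diagonal, $A-\widehat\Omega=M-Z$. By Lemma 4.1(a), (A.5) and (A.2),
$$|Q_n-Q(M)|\le C\|Z\|(R+\|Z\|)^3=O_P(\Delta^{3/2})=o_P(\rho^2).$$

By Lemma 2.1, $B_n$ is the sum defining $b_n$ with $(\widehat\Omega,d)$ in place of $(\Omega,\bar d)$. Comparing summands through (A.7), with the weights from (A.3), gives
$$|B_n-b_n|\le C\rho^2\sum_{i,j,u,v}p_{ijuv}\big(\delta+|\epsilon_i|+|\epsilon_j|+|\epsilon_u|+|\epsilon_v|\big).$$
This is $o_P(\rho^2)$, because $\max_i\mathbb E|\epsilon_i|\to0$. ∎

## B Proof of exact recovery by SCORE

Assume $K\ge2$. Let $\widehat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$, with eigenvalue matrix $\widehat\Lambda$ and projector $\mathcal P=\widehat\Xi\widehat\Xi'$. Put
$$\zeta=\|\widehat\Xi\|_{2,\infty}=\|\mathcal P\|_{2,\infty},\qquad\tau=\sqrt{\Delta\log n}.$$
By (A.1), $\tau/\lambda\le C/(C_0\kappa)$.

**Leaving one node out.** Let $e_i$ be the $i$-th standard basis vector, $w_i=We_i$, and $A^{(i)}=A-e_iw_i'-w_ie_i'$. Let $\mathcal P_i$ project onto the $K$ leading eigenvectors of $A^{(i)}$. These are independent of $w_i$. By Bernstein's inequality, with probability $1-O(n^{-3})$, we have $|w_i'x|\le C\tau\|x\|_\infty$ for every $i$ and each such eigenvector $x$. Work on the intersection of this event with $\mathcal E$.

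Put $\gamma_i=\|\mathcal P-\mathcal P_i\|$. Since $\|x\|_\infty\le\|\mathcal P_i\|_{2,\infty}\le\zeta+\gamma_i$,
$$\|w_i'\mathcal P\|\le\|w_i'\mathcal P_i\|+\|W\|\gamma_i\le C\tau(\zeta+\gamma_i).$$
Both $A$ and $A^{(i)}$ are within $C\sqrt\Delta=o(\lambda)$ of $\Omega$. Each therefore has $K$ eigenvalues of modulus at least $3\lambda/4$, with the rest in $[-\lambda/4,\lambda/4]$. By Davis–Kahan,
$$\gamma_i\le\frac2\lambda\big(\|w_i'\mathcal P\|+\|W\|\zeta\big)\le\frac{C\tau}{\lambda}(\zeta+\gamma_i).$$
For large $C_0$ this forces $\gamma_i\le\zeta$. As $A-\Omega=W-\operatorname{diag}(\Omega)$, we obtain
$$\|(A-\Omega)\widehat\Xi\|_{2,\infty}\le C\tau\zeta. \tag{B.1}$$

**The rows of $\widehat\Xi$.** For $i\in\mathcal N_k$, put $\phi_i=\theta_i/\|\theta^{(k)}\|\asymp\theta_i/\sqrt\rho$. Define the $n\times K$ matrix $U$ by $U_{ik}=\phi_i1\{i\in\mathcal N_k\}$. Then $U'U=I$ and $\Omega=\rho\,UHPHU'$. Since $\widehat\Xi=A\widehat\Xi\widehat\Lambda^{-1}$, there is a $K\times K$ matrix $T$, with rows $t_k'$, such that
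$$\widehat\Xi=UT+(A-\Omega)\widehat\Xi\widehat\Lambda^{-1}.$$
The last term has spectral norm $o(1)$, so $T'T=I+o(1)$. By (B.1), the rows of that term have norm at most $C\zeta/(C_0\kappa)$. For large $C_0$ this gives first $\zeta\le C\theta_{\max}/\sqrt\rho$, and then
$$\|\widehat\Xi'e_i/\phi_i-t_k\|\le C/C_0,\qquad i\in\mathcal N_k.$$

By (3.4) and Davis–Kahan, $\|\hat\xi_1-U\eta_1\|=o(1)$. So $t_k(1)=\eta_1(k)+o(1)\ge c$, and we may divide by first coordinates. With $x_i=\widehat\Xi'e_i/\hat\xi_1(i)$ and $y_k=t_k/t_k(1)$,
$$\|x_i-y_k\|\le r:=C/C_0,\qquad i\in\mathcal N_k. \tag{B.2}$$
The $x_i$ are the SCORE points with a constant coordinate $1$ prepended. The matrix $Y$ with rows $y_k'$ has singular values in $[1-o(1),C]$. In particular, $\|y_k-y_\ell\|\ge1$ for $k\ne\ell$.

**Clustering.** By (B.2), the optimal $k$-means cost is at most $nr^2$. Since $|\mathcal N_k|\ge cn$, some fitted centre lies within $Cr$ of each $y_k$. For large $C_0$ these $K$ centres are distinct, so there are no others. An optimal partition assigns each point to a nearest centre, and is therefore the true partition. ∎

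## C Proofs of the two complements

### C.1 Proof of Proposition 3.3

The argument is a compactness version of the classical fact that the cell boundaries of an optimal quantizer carry no mass [8, Section 4].

Keep the first $m$ coordinates in (B.2). The resulting $K\times m$ matrix $Y$ has singular values in $[1/2,C]$. It suffices to show that, for small enough $r$, no configuration with these properties and with $|\mathcal N_k|\ge cn$ has an optimal partition that splits a community.

Otherwise, take counterexamples with $r\to0$. After relabelling and passing to a subsequence, $\mathcal N_1$ always meets groups $1$ and $2$. We may also assume that $Y$, the proportions $|\mathcal N_k|/n$ and the fitted centres converge. Call the limits $Y$, $p_k>0$ and $z_1,\dots,z_m$. These centres minimize
$$G(z)=\sum_kp_k\min_j\|y_k-z_j\|^2,$$
and both $z_1$ and $z_2$ are nearest to $y_1$.

The matrix $Y$ has rank $m$, so it has at least $m$ distinct rows. If $z_1=z_2$, moving $z_2$ to a row that is not a centre would decrease $G$. Hence $z_1\ne z_2$.

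Assign each of $y_2,\dots,y_K$ to a nearest centre, and assign $y_1$ to either $z_1$ or $z_2$. Each choice gives a quadratic cost that dominates $G$ and equals it at $z$. Both costs therefore have zero gradient at $z$. Subtracting the gradients gives $p_1(z_1-y_1)=p_1(z_2-y_1)=0$, a contradiction. ∎

In particular, with probability $1-o(1)$, each SCORE group contains a whole community, and hence an edge.

### C.2 Proof of Proposition 3.4

We use the standard second-moment argument [16, 13]. Let $p=n^{-1/2}$ and $\beta=2a_n/\sqrt{np}$. Compare $\Omega=p\mathbf 1\mathbf 1'$ with $\Omega=p(\mathbf 1\mathbf 1'+\beta\sigma\sigma')$, where $\sigma$ is uniform on $\{\pm1\}^n$.

The first model is in the class and has $K=1$. With probability $1-o(1)$, we have $|\mathbf 1'\sigma|\le n^{2/3}$. The second model then has $K=2$, $\lambda_1\sim np$ and $\lambda_2\sim np\beta$, so it is also in the class.

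Put $t=p\beta^2/(1-p)$, so that $nt\to0$, and let $g\sim N(0,1)$. Under the first model, the likelihood ratio of the mixture has second moment
$$\mathbb E\prod_{i<j}(1+t\sigma_i\sigma_j)\le\mathbb Ee^{t(\mathbf 1'\sigma)^2/2}=\mathbb E\cosh^n(\sqrt t\,g)\le(1-nt)^{-1/2}\to1.$$
The total variation distance therefore tends to $0$, and the two error probabilities of any estimator sum to at least $1-o(1)$. ∎
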